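# A STRONGLY EXPONENTIAL LOWER BOUND FOR THE LOCAL ELIMINATION OF PROHIBITIONS IN CYCLICAL GAMES

Claude

*Autonomous unpublished manuscript*

In a cyclical game with prohibitions, a position with $d$ moves can be replaced by an ordinary game network with at most $(d+1)2^d$ arcs. We prove that no local replacement does better in general, apart from the constant in the exponent. For infinitely many $d$ we construct a position whose moves carry sparse linear inequalities, and at which a set of moves may be forbidden exactly when its inequalities have a common solution. Every ordinary network that can stand for this position in all surrounding games has $2^{\Omega(d)}$ arcs, even if it uses cycles, arbitrary real costs and chance moves. The proof applies Pisaruk's theorem on canonical price functions to an auxiliary game.

**1. Introduction.** A *cyclical game with prohibitions* is played by two players, Short and Long, on a finite directed graph with arc costs. The set $E(v)$ of arcs leaving a position $v$ carries an *independence system* $(E(v),\mathcal F(v))$. The family $\mathcal F(v)$ contains $\varnothing$, is closed under taking subsets, and does not contain $E(v)$. Its members are *independent*, and all other subsets of $E(v)$ are *dependent*. When the chip is at $v$, Long forbids an independent set and Short moves along one of the remaining arcs. Short pays Long the lower limit of the mean cost of the moves.

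This model is due to Pisaruk (1999). It includes the games of Karzanov and Lebedev (1993), where Long may forbid a prescribed number of arcs. It also includes the *ordinary* games of Ehrenfeucht and Mycielski (1979) and Gurvich et al. (1988), where each position belongs to one player.

Pisaruk records a transformation, suggested by a referee, that removes the prohibitions. Long moves to a new vertex representing the set he forbids, and Short continues from there. A position with $d$ moves turns into as many as $(d+1)2^d$ arcs. This growth is Pisaruk's reason for treating prohibitions directly, through a membership oracle, and he names families given by linear inequalities as a case of interest. It remains to ask whether a cleverer gadget avoids the growth for such families. If so, they would be only a shorthand for ordinary games.

Sometimes a small gadget does exist. A monotone circuit that recognizes the dependent sets gives an acyclic gadget, with Short playing at the OR gates and Long at the AND gates. By Beimel and Weinreb (2006), there is such a circuit of polynomial size whenever $\mathcal F(v)$ is defined by polynomially many knapsack constraints with nonnegative weights. A general gadget, however, may have cycles and arbitrarily large costs. Unrolling it gives only a pseudopolynomial bound on circuit size, so lower bounds for circuits do not carry over.

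We show that exponential growth is unavoidable when $\mathcal F(v)$ consists of the feasible subsystems of a suitable system of linear inequalities. The result is unconditional. It concerns the expressive power of gadgets and does not bound the time needed to solve a game. Indeed, ordinary games can now be solved in polynomial time (OpenAI 2026; see Fearnley 2026).

**2. The main theorem.** Let $\mathrm{IS}=(D,\mathcal F)$ be an independence system with $|D|=d$. For weights $t\in\mathbb R^D$, put

$$\operatorname{ext}(\mathrm{IS},t)=\max_{A\in\mathcal F}\ \min_{r\in D\setminus A}t_r .$$

An *ordinary network* over $D$ is a finite directed graph with real arc costs and an origin $s$. Its vertices without leaving arcs are *exits*. Each exit is labeled by an element of $D$, and labels may repeat. Every other vertex belongs to Short, to Long, or to chance. At a chance vertex the move is drawn according to fixed real probabilities.

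Given $A\subseteq D$, attach to each exit a loop, of cost $-1$ if its label is in $A$ and of cost $+1$ otherwise. Let $\nu(A)$ be the value at $s$ of the resulting game, the payoff being the expected lower limit of the mean cost. We call the network a *substitute* for IS if

$$\nu(A)>\nu(C)\quad\text{whenever $A$ is independent and $C$ is dependent.}\tag{1}$$

This is a weak requirement. A single position with prohibitions IS, whose arcs lead directly to the exits, has value $+1$ for independent $A$ and $-1$ for dependent $A$. So any gadget that can stand for this position in every surrounding game is a substitute, even if it preserves only the sign of the value.

THEOREM 1. *There are constants $\kappa>0$ and $\Delta$ with the following property. For infinitely many $d$, one can construct in time polynomial in $d$ a system $By\ge\mathbf 1$ of $d$ inequalities in at most $d$ real unknowns such that*

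(a) *each row of $B$ has exactly $\Delta$ nonzero entries, all equal to $\pm1$;*

(b) *if $D$ is the set of rows and $\mathcal F$ is the family of feasible subsystems, then $D\notin\mathcal F$, and every substitute for $\mathrm{IS}=(D,\mathcal F)$ has more than $2^{\kappa d}$ arcs.*

Our $\kappa$ is very small, and we make no attempt to optimize it. The proof is completed in §6. We first draw two consequences for the system IS of Theorem 1. The first is that arbitrary prohibitions on smaller sets of moves do not help.

COROLLARY 1. *Allow a network also to contain positions with arbitrary prohibitions and outdegree at most $\kappa d/2$. If it satisfies* (1), *it has more than $2^{\kappa d/2-1}$ arcs.*

PROOF. Apply the referee's transformation to these positions and subdivide all other arcs. Each move now takes two steps; give them twice its cost in total. The values are unchanged, and the number of arcs grows by a factor of at most $2^{\kappa d/2+1}$. □

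The second is a lower bound for extended formulations in max-plus algebra.

COROLLARY 2. *Consider a finite system of inequalities*

$$\max_j(\alpha_{ij}+t_j)\le\max_j(\beta_{ij}+t_j)$$

*with coefficients in $\mathbb R\cup\{-\infty\}$, whose real unknowns include $t_0$ and $t_r$, $r\in D$. If its solution set projects onto the set defined by $t_0\le\operatorname{ext}(\mathrm{IS},(t_r)_{r\in D})$, then it has $2^{\Omega(d)}$ finite coefficients.*

PROOF. Delete the inequalities whose left side is $-\infty$ and the unused auxiliary unknowns, and add the inequalities $t_j\le t_j$. Let Short move from unknown $j$ to inequality $i$ at cost $-\alpha_{ij}$, and Long from $i$ to $j$ at cost $\beta_{ij}$, whenever these costs are finite. Such a system has a real solution if and only if every unknown has nonnegative value in its game (Akian et al. 2012).

For each $r\in D$, add the inequality $t_r\le t_0-1$, and give its vertex an extra arc to an exit labeled $r$. Add an origin from which Short may move to any unknown. Then $\nu(A)\ge0$ exactly when the original system has a solution with $t_r\le t_0-1$ for all $r\in A$. This happens exactly when $A$ is independent, so the network is a substitute. □

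We know of no published superpolynomial lower bound for substitutes of an explicit system. Monotone circuits are a special case of substitutes. For them, the best published bound we know for an explicit function of $d$ variables is $\exp(d^{1/2-o(1)})$ (Cavalar et al. 2022). Pitassi and Robere (2017) obtained $2^{\Omega(d)}$ for monotone formulas, and Sheshadri (2026) proved weakly exponential bounds for circuits of linear programs when the bit length of their data is charged.

Theorem 1 cannot be derived from a lower bound for the monotone linear programs of de Oliveira Oliveira and Pudlák (2019). By Farkas' lemma, $C$ is dependent exactly when the system

$$0\le\lambda\le\chi^C,\qquad \lambda^{\mathsf T}B=0,\qquad \lambda^{\mathsf T}\mathbf 1=1$$

is solvable, where $\chi^C$ is the characteristic vector of $C$. This is a monotone linear program with $O(d)$ constraints. Thus ordinary games can be exponentially less succinct than such programs.

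Our proof uses the communication problem of Karchmer and Wigderson (1990): one party holds a dependent set $C$, the other an independent set $A$, and they seek an element of $C\setminus A$. A substitute yields a family of sets of input pairs, called level sets below. As in Ben-Sasson and Wigderson (2001), subadditivity forces one of them to have intermediate complexity, and we show that none can. For acyclic computations, Garg et al. (2020) handle sets of this shape by discarding exceptional inputs one gate at a time. Cycles leave no order in which to do this. In §3 we use canonical prices to discard the exceptional inputs at all vertices at once.

**3. Balancing by canonical prices.** In a game network with prohibitions and costs $c$, a *price function* $p$ on the positions defines reduced costs $c_p(v,w)=c(v,w)+p(v)-p(w)$. Let $\mu(v)$ be the value of ext for the system $(E(v),\mathcal F(v))$ with weights $c_p$. By the definition of ext,

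$$\begin{aligned}&\{(v,w)\in E(v):c_p(v,w)<\mu(v)\}\ \text{ is independent},\\ &\{(v,w)\in E(v):c_p(v,w)\le\mu(v)\}\ \text{ is dependent}.\end{aligned}\tag{2}$$

We use parts (a) and (c) of Theorem 1 of Pisaruk (1999). They state that, for integer costs, there is a *canonical* price function $p$ such that every arc $(v,w)$ satisfies

$$c_p(v,w)=\mu(v)\ \Rightarrow\ \mu(w)=\mu(v),\qquad c_p(v,w)<\mu(v)\ \Rightarrow\ \mu(w)\le\mu(v).\tag{3}$$

Let $\Omega$ be a finite set. A *support relation* specifies, for each $\omega\in\Omega$, which subsets of $\Omega$ *support* $\omega$. We require that $\Omega$ supports $\omega$, that $\varnothing$ does not, and that a superset of a supporting set is supporting. A point $\omega$ is a *peak* of a function $f:\Omega\to\mathbb R$ if $\{\omega':f(\omega')\ge f(\omega)\}$ does not support $\omega$.

Deleting the peaks of a function may create new ones. The next lemma avoids this by first adding a common price function.

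LEMMA 1. *Suppose that no real function on $\Omega$ has more than $\delta|\Omega|$ peaks. Let $f_1,\dots,f_N$ be integer-valued functions on $\Omega$. Then there are $p:\Omega\to\mathbb R$ and $\Omega^*\subseteq\Omega$ such that*

(a) $|\Omega\setminus\Omega^*|\le N\delta|\Omega|$;

(b) *for every $i$ and every $\omega\in\Omega^*$, the set $\{\omega'\in\Omega^*:(f_i+p)(\omega')\ge(f_i+p)(\omega)\}$ supports $\omega$.*

PROOF. Build a game with positions $\omega\in\Omega$ and $(\omega,i)$, $1\le i\le N$. From $\omega$ there is an arc of cost $0$ to each $(\omega,i)$, and Long may forbid any proper subset of these arcs. From $(\omega,i)$ there is an arc of cost $f_i(\omega)-f_i(\omega')$ to each $\omega'\in\Omega$. Long may forbid a set of these arcs if their heads do not support $\omega$.

Let $p$ be canonical, and put $\Omega^*=\{\omega\in\Omega:\mu(\omega)\le0\}$. Note that $\mu(\omega)$ is the largest reduced cost of an arc leaving $\omega$, and that

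$$c_p(\omega,(\omega,i))+c_p((\omega,i),\omega')=(f_i+p)(\omega)-(f_i+p)(\omega').\tag{4}$$

Let $\omega\notin\Omega^*$, and choose $i$ with $c_p(\omega,(\omega,i))=\mu(\omega)>0$. By (3), $\mu(\omega,i)>0$. Whenever $(f_i+p)(\omega')\ge(f_i+p)(\omega)$, identity (4) gives $c_p((\omega,i),\omega')<0<\mu(\omega,i)$. By (2), these points $\omega'$ do not support $\omega$. Hence $\omega$ is a peak of one of the $N$ functions $f_i+p$, which proves (a).

Now let $\omega\in\Omega^*$ and let $i$ be arbitrary. Then $c_p(\omega,(\omega,i))\le\mu(\omega)\le0$, so $\mu(\omega,i)\le0$ by (3). By (2), the points $\omega'$ with $c_p((\omega,i),\omega')\le\mu(\omega,i)$ support $\omega$. They lie in $\Omega^*$ by (3), and they satisfy $(f_i+p)(\omega')\ge(f_i+p)(\omega)$ by (4). This proves (b). □

**4. The system of inequalities.** Fix a prime $q>40000$ with $q\equiv1\pmod4$, and put $\Delta=q+1$. Lubotzky et al. (1988) explicitly construct infinitely many simple $\Delta$-regular graphs whose second largest eigenvalue is at most $2\sqrt q\le\Delta/100$. Let $\Gamma$ be one of them, with $h$ vertices and edge set $E$, and let $n=|E|=\Delta h/2$. We assume throughout that $h$ is sufficiently large.

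Let $e(U)$ count the edges with both ends in a vertex set $U$. The eigenvalue bound gives $2e(U)\le\Delta|U|^2/h+\Delta|U|/100$ (Alon and Chung 1988). With $k=\lfloor h/100\rfloor$, we obtain

$$e(U)\le\Delta|U|/100\quad\text{whenever }|U|\le k.\tag{5}$$

Orient the edges arbitrarily. Let $\sigma_{ue}=1$ if $u$ is the tail of $e$, and $\sigma_{ue}=-1$ if $u$ is its head. Put $m=2^{10^6}$, $[m]=\{1,\dots,m\}$ and $P=E\times[m]$. Our system has an unknown $y_{e,j}$ for each $(e,j)\in P$. For every vertex $u$, and every choice of indices $j_e\in[m]$ for the edges $e$ at $u$, it has the inequality

$$\sum_{e\ni u}\sigma_{ue}\,y_{e,j_e}\ge1.\tag{6}$$

Thus $d=hm^\Delta$, and $n=\kappa d$ for $\kappa=\Delta/(2m^\Delta)$. The construction combines the flow formulas studied by Alekhnovich and Razborov (2003) with the indexing device of Raz and McKenzie (1999).

Let $X=[m]^E$ and $Y=\{-1,1\}^P$. We identify $x\in X$ with the subset $\{(e,x_e):e\in E\}$ of $P$. Let $C_x$ consist of the $h$ inequalities (6) with $j_e=x_e$. Their sum reads $0\ge h$, so $C_x$ is dependent. For $y\in Y$, the set $A_y$ of inequalities satisfied by $y$ is independent.

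A vector $z\in\{-1,1\}^E$ *violates* a vertex $u$ if $\sum_{e\ni u}\sigma_{ue}z_e<1$. A pair $(x,y)$ violates $u$ if the vector $y_x=(y_{e,x_e})_{e\in E}$ does.

We consider deterministic communication protocols between Alice, who holds $x$, and Bob, who holds $y$. Each transcript must either declare failure or name a vertex violated by every pair that produces this transcript. For $T\subseteq X\times Y$, let $\operatorname{cc}(T)$ be the least worst-case number of bits in such a protocol that never fails on $T$. This quantity is monotone in $T$. Running one protocol after another gives

$$\operatorname{cc}(T_1\cup T_2)\le\operatorname{cc}(T_1)+\operatorname{cc}(T_2).\tag{7}$$

For each row $r$ of (6), the parties can test whether $r\in C_x$ and $r\notin A_y$ with one bit each. Hence

$$\operatorname{cc}(\{(x,y):r\in C_x\setminus A_y\})\le2.\tag{8}$$

Call $F\subseteq E$ *closed* if every vertex has either all of its edges in $F$ or at most $\Delta/10$ of them. Vertices of the first kind are *inner*, and the others are *outer*.

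LEMMA 2. *Every $F\subseteq E$ with $|F|\le n/10^4$ lies in a closed set $\bar F$ with $|\bar F|\le24|F|$.*

PROOF. While some vertex fails the condition, add all its edges to the set. Let $U$ consist of the first $j$ vertices treated, where $1\le j\le k$. Each of them has more than $\Delta/10$ edges that lie in $F$ or lead to a vertex treated earlier. By (5),

$$j\Delta/10<2|F|+e(U)\le2|F|+j\Delta/100.$$

Therefore $j<23|F|/\Delta<k$. So the process never reaches its $k$th step, and it adds at most $23|F|$ edges. □

The next lemma uses the rank method of Razborov (1990), in the polynomial form developed by Pitassi and Robere (2017).

LEMMA 3. *Let $F$ be closed, and let $\zeta\in\{-1,1\}^F$ violate no inner vertex. Suppose that $X'\subseteq X$ and $Y'\subseteq Y$ satisfy the following conditions:*

(a) $|X'|\ge2^{-21n}m^n$;

(b) $y_{e,x_e}=\zeta_e$ *for all $x\in X'$, $y\in Y'$ and $e\in F$;*

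(c) *the distinct monomials among $\prod_{e\in J}y_{e,x_e}$, for $x\in X'$ and $J\subseteq E\setminus F$, are linearly independent as functions on $Y'$.*

*Then $\operatorname{cc}(X'\times Y')>4000n$.*

PROOF. Put $E'=E\setminus F$ and $n'=|E'|$. Fix $z_e=\zeta_e$ for $e\in F$, and write functions of the remaining coordinates of $z$ as multilinear polynomials.

Let $u$ be an outer vertex and let $\rho=\lfloor\Delta/3\rfloor$. Consider the assignments to the edges of $E'$ at $u$ that make at most $\rho$ of the terms $\sigma_{ue}z_e$, $e\in E'$, negative. They form a Hamming ball of radius $\rho$. None of them violates $u$, since $\Delta-2(\Delta/10+\Delta/3)\ge1$.

A polynomial of degree at most $\rho$ is determined by its values on such a ball. Its mean over the cube is therefore a fixed linear combination of those values. In other words, there is a function $1+\varphi_u$ of these edges that vanishes outside the ball and such that $\varphi_u$ is orthogonal to all polynomials of degree at most $\rho$. Thus every monomial of $\varphi_u$ has degree greater than $\Delta/3$, and

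$$\varphi_u(z)=-1\quad\text{whenever $z$ violates $u$.}\tag{9}$$

For a set $U$ of at most $k$ outer vertices, put $\varphi_U=\prod_{u\in U}\varphi_u$. When this product is expanded, a variable can cancel only if both ends of its edge lie in $U$. By (5), every monomial of $\varphi_U$ has degree at least $\Delta|U|/3-2e(U)\ge0.3\Delta|U|$. Summing over sets of outer vertices, define

$$\Phi=\sum_{|U|\le k}\varphi_U,\qquad \Phi_u=\sum_{|U|=k,\ u\notin U}\varphi_U .$$

The constant term of $\Phi$ is $1$. Every monomial of $\Phi_u$ has degree at least $0.3\Delta k\ge n/200$. If $z$ violates $u$, then by (9) the terms $\varphi_U$ and $\varphi_{U\cup\{u\}}$ cancel for $u\notin U$ and $|U|<k$. In that case $\Phi(z)=\Phi_u(z)$.

Define matrices on $X'\times Y'$ by

$$K(x,y)=\Phi(y_x)\prod_{e\in E'}y_{e,x_e},\qquad K_u(x,y)=\Phi_u(y_x)\prod_{e\in E'}y_{e,x_e}.$$

As a polynomial in $y$, row $x$ of $K$ equals $\prod_{e\in E'}y_{e,x_e}$ plus monomials of smaller degree. By (c), rows with distinct restrictions of $x$ to $E'$ are linearly independent. By (a), there are at least $2^{-21n}m^{n'}$ such restrictions. The rows of $K_u$ involve only monomials $\prod_{e\in J}y_{e,x_e}$ with $|J|\le n'-n/200$. Consequently,

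$$\operatorname{rank}K\ge2^{-21n}m^{n'},\qquad \operatorname{rank}K_u\le2^nm^{n'-n/200}.$$

A protocol with $b$ bits that never fails on $X'\times Y'$ partitions this set into at most $2^b$ product sets, on each of which one fixed vertex $u$ is violated. By (b), $u$ is outer and $K=K_u$ on that product set. Since rank is subadditive,

$$2^b\ge2^{-22n}m^{n/200}=2^{4978n}.\qquad\square$$

**5. A compression protocol.** Throughout this section, $V$ is a nonempty set of at most $4^n$ elements. For each $v\in V$ we are given functions $a_v:X\to\mathbb Z$ and $b_v:Y\to\mathbb Z$. We show that, after a change of prices and the removal of a few inputs, no level set of $a_v+b_v$ has intermediate complexity.

We need two support relations. Put $M=2^{-20n}m^n$, and let $R\subseteq P$ be a random set containing each element independently with probability $1/4$. A set $\mathcal A\subseteq X$ supports $x\in X$ if

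$$\Pr\big[\text{fewer than $M$ members of $\mathcal A$ are contained in $x\cup R$}\big]\le2^{-9n}.$$

The relation on $Y$ depends on a list of sets $S_i\subseteq P$, $1\le i\le4^n$. The *$i$th slice* of $y$ consists of the $2^{|S_i|}$ vectors that agree with $y$ outside $S_i$. A set $\mathcal B\subseteq Y$ supports $y$ if, for every $i$, it contains at least a fraction $2^{-6n}$ of the $i$th slice of $y$.

LEMMA 4. *Both relations are support relations. A function on $X$ has at most $2^{-9n}|X|$ peaks. For any list $(S_i)$, a function on $Y$ has at most $2^{-4n}|Y|$ peaks.*

PROOF. We use the following observation. If $f$ is a function on a finite set and $L>0$, there are fewer than $L$ points $\omega$ for which $|\{f\ge f(\omega)\}|<L$. To see this, consider such a point with the least value of $f$.

For $X$ we count unions, as in Alweiss et al. (2021). Let $f:X\to\mathbb R$. Say that $x\subseteq Z$ is *high in* $Z\subseteq P$ if fewer than $M$ members $x'\subseteq Z$ of $X$ satisfy $f(x')\ge f(x)$. Fewer than $M$ points are high in any one $Z$. For $x\subseteq Z$ we have $\Pr[x\cup R=Z]=4^n\Pr[R=Z]$. Hence, for a uniformly random $x$,

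$$\Pr[x\text{ is high in }x\cup R]\le\sum_Z Mm^{-n}4^n\Pr[R=Z]=2^{-18n}.$$

Markov's inequality gives the bound on peaks. If $f$ is constant, the conditional probability given $x$ does not depend on $x$, by symmetry. So $X$ supports every point.

For $Y$, apply the observation within each slice. For a fixed $i$, the condition fails for at most a fraction $2^{-6n}$ of the points, and there are $4^n$ values of $i$. The remaining requirements on a support relation are immediate. □

A set of vectors in $Y$ *shatters* $R\subseteq P$ if its restrictions to $R$ include all of $\{-1,1\}^R$. We use the lemma of Pajor (1985): any set of $L$ vectors in a Boolean cube shatters at least $L$ sets of coordinates.

LEMMA 5. *There are functions $\xi:X\to\mathbb R$ and $\eta:Y\to\mathbb R$, sets $X^*\subseteq X$ and $Y^*\subseteq Y$, and sets $R_{ij}\subseteq S_i\subseteq P$ for $1\le i\le4^n$ and $1\le j\le2^{7n}$, with the following properties. Write*

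$$\begin{aligned}\mathcal A_v(x)&=\{x'\in X^*:(a_v+\xi)(x')\ge(a_v+\xi)(x)\},\\ \mathcal B_v(y)&=\{y'\in Y^*:(b_v+\eta)(y')\ge(b_v+\eta)(y)\}.\end{aligned}$$

(a) *For all $v\in V$ and $x\in X^*$, there is an $i$ such that $x\cap S_i=\varnothing$ and, for every $j$, at least $M$ members of $\mathcal A_v(x)$ are contained in $x\cup R_{ij}$.*

(b) *For all $v\in V$, $y\in Y^*$ and $i$, there is a $j$ such that the members of $\mathcal B_v(y)$ in the $i$th slice of $y$ shatter $R_{ij}$.*

(c) $\operatorname{cc}(X^*\times Y^*)>4000n$.

PROOF. The order of the choices matters. First obtain $\xi$ and $X^*$ by applying Lemma 1 to the functions $a_v$. Next choose the $S_i$ independently and uniformly among the subsets of $P$. Then obtain $\eta$ and $Y^*$ by applying Lemma 1 to the functions $b_v$. Finally, choose the $R_{ij}$ independently and uniformly among the subsets of $S_i$. Each $R_{ij}$ has the distribution of $R$.

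Fix $v$ and $x\in X^*$. Since $\mathcal A_v(x)$ supports $x$, an index $i$ meets the requirements of (a) with probability at least $2^{-n}-2^{7n}2^{-9n}\ge2^{-n-1}$. These events are independent for different $i$. So all indices fail with probability at most $\exp(-2^{n-1})$.

Now condition on the list $(S_i)$, and fix $v$, $y\in Y^*$ and $i$. Since $\mathcal B_v(y)$ supports $y$, Pajor's lemma shows that its members in the $i$th slice shatter at least a fraction $2^{-6n}$ of the subsets of $S_i$. So all indices $j$ fail with probability at most $\exp(-2^n)$.

Because $m$ is a constant, (a) and (b) consist of $2^{O(n)}$ requirements. For large $n$ they all hold with positive probability.

For (c), Lemmas 1 and 4 give $|X\setminus X^*|\le2^{-7n}|X|$ and $|Y\setminus Y^*|\le2^{-2n}|Y|$. A nonzero multilinear polynomial of degree at most $n$ is nonzero on at least a fraction $2^{-n}$ of the cube, so it cannot vanish on $Y^*$. Lemma 3 therefore applies with $F=\varnothing$. □

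Fix the objects given by Lemma 5. For $v\in V$ and real $\theta$, define the *level set*

$$T_v(\theta)=\{(x,y)\in X^*\times Y^*:a_v(x)+b_v(y)+\xi(x)+\eta(y)\ge\theta\}.$$

Note that

$$(x,y)\in T_v(\theta)\quad\text{implies}\quad\mathcal A_v(x)\times\mathcal B_v(y)\subseteq T_v(\theta).\tag{10}$$

> **protocol** *Compress*$(v)$
>
> *Input:* Alice holds $x$ and Bob holds $y$.
>
> 0. Using two bits, check that $x\in X^*$ and $y\in Y^*$. If not, declare failure.
> 1. Alice sends an index $i$ as in Lemma 5(a).
> 2. Bob sends an index $j$ as in Lemma 5(b).
> 3. Alice groups the members $x'\subseteq x\cup R_{ij}$ of $\mathcal A_v(x)$ by their agreement sets $\{e:x'_e=x_e\}$. She takes a largest group $X'$, with agreement set $F$. She sends the closed set $\bar F$ of Lemma 2 and the values $x_e$, $e\in\bar F$.
> 4. Bob names a violated inner vertex of $\bar F$, or declares failure if there is none.

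FIGURE 1. The compression protocol.

LEMMA 6. *If $\operatorname{cc}(T_v(\theta))\le4000n$, then $\operatorname{cc}(T_v(\theta))\le600n$.*

PROOF. Consider the protocol in Figure 1. At Step 3 there are at most $2^n$ groups, so

$$2^{-21n}m^n\le|X'|\le m^{n-|F|}.$$

Thus $|F|\le21n/10^6$, and Lemma 2 applies. The values $x_e$, $e\in\bar F$, take at most $24\cdot21n=504n$ bits, and they allow Bob to test every inner vertex. The total number of bits is at most

$$2+2n+7n+(n+504n)+n\le600n.$$

Suppose that the protocol fails on some $(x,y)\in T_v(\theta)$. Then the restriction $\zeta$ of $y_x$ to $\bar F$ violates no inner vertex. Let $Y'$ consist of the members $y'$ of $\mathcal B_v(y)$ in the $i$th slice of $y$ that satisfy

$$y'_{e,l}=\zeta_e\quad\text{for all }(e,l)\in R_{ij}\text{ with }e\in\bar F.$$

We check the conditions of Lemma 3 for $\bar F$, $\zeta$, $X'$ and $Y'$. Condition (a) was shown above.

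For (b), let $x'\in X'$, $y'\in Y'$ and $e\in\bar F$. If $e\in F$, then $(e,x'_e)=(e,x_e)\notin S_i$, so $y'_{e,x'_e}=y_{e,x_e}=\zeta_e$. If $e\notin F$, then $(e,x'_e)\in R_{ij}$, and $y'_{e,x'_e}=\zeta_e$ by the definition of $Y'$.

The monomials in (c) involve only coordinates $(e,l)\in R_{ij}$ with $e\notin\bar F$. By the choice of $j$, the set $Y'$ shatters these coordinates. Hence distinct monomials are linearly independent on $Y'$.

Lemma 3 now gives $\operatorname{cc}(X'\times Y')>4000n$. But $X'\times Y'\subseteq T_v(\theta)$ by (10), which contradicts the hypothesis. □

**6. Proof of the main theorem.** Part (a) of Theorem 1 holds by construction, and $D$ is dependent because it contains the sets $C_x$. Since $n=\kappa d$, it remains to exclude a substitute with at most $2^n$ arcs. We first isolate the only property of a substitute that is needed.

LEMMA 7. *Suppose that there is a substitute with at most $2^n$ arcs. Then there are a nonempty set $V$ with $|V|\le4^n$ and functions $a_v:X\to\mathbb Z$ and $b_v:Y\to\mathbb Z$ such that, with $g_v(x,y)=a_v(x)+b_v(y)$, every $v\in V$ has one of the following properties:*

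(a) *there is a set $W\subseteq V$ with $|W|\le3$ such that every pair $(x,y)$ satisfies $g_w(x,y)>g_v(x,y)$ for some $w\in W$;*

(b) *there are $w\in V$ and $r\in D$ such that every pair $(x,y)$ satisfies $g_w(x,y)>g_v(x,y)$ or $r\in C_x\setminus A_y$.*

PROOF. Delete the vertices that cannot be reached from $s$. Replace the choice at each nonexit vertex by a tree with the same owner, in which outdegrees are at most two and all leaves have depth $n$. In chance trees use the corresponding conditional probabilities. A move of cost $c$ becomes a path of $n$ moves, to which we assign total cost $nc$. The values $\nu(A)$ are unchanged. The new network has at most $(n+1)2^n+1<4^n$ vertices.

For $0<\beta<1$, let $\nu^\beta_A$ be the normalized discounted value. At an exit it equals the cost of the loop. At any other vertex $v$, it is the minimum, the maximum or the expectation of

$$(1-\beta)c(v,w)+\beta\nu_A^\beta(w)$$

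over the successors $w$. As $\beta\to1$, we have $\nu_A^\beta(s)\to\nu(A)$ (Liggett and Lippman 1969).

Put $a_v(x)=-\nu^\beta_{C_x}(v)$ and $b_v(y)=\nu^\beta_{A_y}(v)$. There are finitely many pairs $(x,y)$. So by (1) we can fix $\beta$ and $\gamma>0$ such that $g_s>\gamma$ everywhere. Let $V$ consist of the vertices and one further element $o$, with $a_o=\gamma$ and $b_o=0$. Then $o$ has property (a) with $W=\{s\}$.

Let $v$ be a vertex that is not an exit. The arc costs do not depend on $A$, so $g_v\le\beta\max_w g_w$, where $w$ ranges over the successors of $v$. If $g_v(x,y)>0$, some successor therefore has $g_w(x,y)>g_v(x,y)$. Otherwise $g_o(x,y)>g_v(x,y)$. Thus $v$ has property (a), with $W$ consisting of its successors and $o$.

If $v$ is an exit labeled $r$, then $g_v(x,y)>0$ only when $r\in C_x\setminus A_y$. So $v$ has property (b) with $w=o$.

Only finitely many strict inequalities are involved. They survive if we multiply all the functions by a large number and round $a_v$ and $b_v$ to integers. □

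PROOF OF THEOREM 1. Suppose that a substitute has at most $2^n$ arcs. Apply §5 to the functions of Lemma 7, and put

$$\tilde g_v(x,y)=g_v(x,y)+\xi(x)+\eta(y).$$

The prices do not depend on $v$, so $\tilde g_w(x,y)>\tilde g_v(x,y)$ exactly when $g_w(x,y)>g_v(x,y)$.

Let $\Theta$ be the finite set of values taken by the functions $\tilde g_v$ on $X^*\times Y^*$. At the least element of $\Theta$, every level set equals $X^*\times Y^*$, whose complexity exceeds $4000n$ by Lemma 5(c). Choose $\theta\in\Theta$ as large as possible such that

$$\operatorname{cc}(T_v(\theta))>600n\quad\text{for some }v\in V,\tag{11}$$

and fix such a $v$. By the maximality of $\theta$, for every $w\in V$ the set of pairs in $X^*\times Y^*$ with $\tilde g_w>\theta$ has complexity at most $600n$.

By Lemma 7, $T_v(\theta)$ is covered either by at most three of these sets, or by one of them and a set of the form (8). Hence (7) gives $\operatorname{cc}(T_v(\theta))\le1800n$. Lemma 6 then gives $\operatorname{cc}(T_v(\theta))\le600n$, contrary to (11). Therefore every substitute has more than $2^n=2^{\kappa d}$ arcs. □
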